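# The Smallest Dimension of a Quantization Induced Spoofing Attack Tuned to Fixed Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a $d$-dimensional parameter from quantized data when a group of sensors is spoofed by an attack with $D$ unknown parameters. Let sensor $j$ use $R_j$ levels, and put $M=\sum_j(R_j-1)$. For identically distributed samples, Zhang, Blum, Kaplan and Lu showed that the Fisher Information Matrix (FIM) is singular once $D>M$. We determine how far this dimension can be lowered for attacks that leave nearly all the Fisher information in the unquantized data, yet make the quantized data useless in the Cramér-Rao Bound (CRB) sense for every choice of measurable quantization regions. The functional form of the attack is fixed first. The value of its parameter may depend on the regions and on the desired parameter. For smooth models in which sensor $j$ has a FIM of constant rank $\rho_j$, the least dimension that achieves this at a prescribed value of the desired parameter is exactly

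$$D^*=\max_{1\le r\le d}\left\lceil\frac{1}{r+1}\sum_j(R_j-1)\min(\rho_j,r)\right\rceil .$$

At most $d$ more dimensions suffice to cover all values in a ball, and none are needed if every sensor has full rank. For a scalar parameter the answer is $\lceil M/2\rceil$. If the attack value is instead fixed in advance and $D<M$, the attack fails against generic quantizers.

## I. Introduction

Sensors that report to a fusion center (FC) over digital links must quantize, and an adversary who tampers with their analog inputs can exploit this. A quantized sample has a distribution with few degrees of freedom, so a few unknown attack parameters can mask the desired one. Zhang, Blum, Kaplan and Lu [1] identified this effect and gave a sufficient attack dimension. This paper finds the smallest dimension against which no quantizer design can offer a worst-case guarantee.

### A. System and Adversary Models

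The desired parameter $\theta$ lies in the closed unit ball $\Theta\subset\mathbb R^d$. We study one group of $N$ attacked sensors, which the FC has correctly identified. Sensor $j$ takes $K$ real measurements, each with before-attack probability density function (pdf) $f_j(x|\theta)$. All measurements are independent.

**Assumption 1.** On a neighborhood of $\Theta$, we have $f_j>0$, the map $\theta\mapsto f_j$ is $C^2$ into $L^1(\mathbb R)$, and $\theta\mapsto\nabla f_j/\sqrt{f_j}$ is continuous into $L^2$. The FIM

$$F_j(\theta)=\int \nabla f_j\,\nabla f_j^T/f_j\,dx$$

has constant rank $\rho_j\ge1$.

This assumption holds throughout. A sensor that measures one range or one power flow has $\rho_j=1$. A Gaussian sensor with unknown mean and variance has $\rho_j=d=2$.

An *attack of dimension $D$* is a family of after-attack pdfs $g_j(x|\theta,\tau)$, $\tau\in\mathbb R^D$, that is $C^2$ in $(\theta,\tau)$ as a map into $L^1$. As in [1], the FC knows the family but not $\tau$. Every attack constructed below is a memoryless random transformation of the measurements, indexed by $\tau$.

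A *design* $Q$ consists of measurable quantizers $Q_j:\mathbb R\to\{1,\dots,R_j\}$ with $R_j\ge2$. The FC chooses the design after learning the family $\{g_j\}$, and then faces the worst value of $\tau$. This last point differs from [1], whose attacker does not know the regions. Theorem 1(c) treats a value of $\tau$ fixed in advance.

### B. Performance Metric

Let $p_j(\theta,\tau)$ be the probability mass function (pmf) of one quantized sample at sensor $j$, and let $p$ stack these pmfs. The information about $\theta$ that remains when $\tau$ is unknown is the matrix $\bar J(\theta,\tau)$ defined by

$$v^T\bar Jv=\min_{w\in\mathbb R^D}\sum_{j,k:\,p_{jk}>0}\frac{(v^T\nabla_\theta p_{jk}-w^T\nabla_\tau p_{jk})^2}{p_{jk}} .$$

If the FIM for $\tau$ is nonsingular, $\bar J$ is the Schur complement used in [1]. If unattacked sensors supply a FIM $J_0\succ0$ per time instant, the CRB for $\theta$ is $(J_0+\bar J)^{-1}/K$. The attack is therefore an optimal guaranteed degradation spoofing attack, in the terminology of [1], when $\bar J=0$. Equivalently,

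$$\partial_\theta p=\partial_\tau p\,A\quad\text{for some }A\in\mathbb R^{D\times d}.\tag{1}$$

We require (1) even when the FIM for $\tau$ is singular. Singularity alone does not make the data useless, since an unused coordinate of $\tau$ already causes it (see also [3]).

An attacker can satisfy (1) by discarding the measurements, but quantization then plays no role. The next definition excludes this.

**Definition 1.** Let $0<\epsilon<1$. An attack is *$\epsilon$-transparent* if for all $j$, $\theta\in\Theta$, $\tau$ and $v$,

$$\inf_w\int_{g_j>0}\frac{(v^T\nabla_\theta g_j-w^T\nabla_\tau g_j)^2}{g_j}\,dx\ \ge\ (1-\epsilon)\,v^TF_j(\theta)v.\tag{2}$$

**Definition 2.** An attack *blinds* a design at $\theta$ if $\bar J(\theta,\tau)=0$ for some $\tau$.

We seek transparent attacks that blind every design.

### C. Summary of Results and Main Contributions

Put $M_j=R_j-1$, $M=\sum_jM_j$, and

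$$S_r=\sum_jM_j\min(\rho_j,r),\qquad D^*=\max_{1\le r\le d}\left\lceil\frac{S_r}{r+1}\right\rceil .\tag{3}$$

Then $\lceil M/2\rceil\le D^*\le\lceil dM/(d+1)\rceil$. If all ranks equal $\rho$, then $D^*=\lceil\rho M/(\rho+1)\rceil$, whatever the value of $d$.

1. No transparent attack with $D<D^*$ blinds every design at any given $\theta$ (Theorem 1).
2. For every $\epsilon$, dimension $D^*$ suffices at a prescribed $\theta$, and $D^*+d$ suffices at all $\theta\in\Theta$ (Theorem 2).
3. Attacks that only digitize finely and overwrite a small fraction of the samples need at most $\lceil dM/(d+1)\rceil$ dimensions to cover all $\theta$. This equals $D^*$ for full-rank sensors. If each sensor observes one fixed linear function of $\theta$, they need at most $M/2+O_d(M^{1-1/d})$ (Theorem 3).
4. Under these attacks, the group's quantized data alone have worst-case mean squared error of order at least $K^{-1/2}$, uniformly over designs (Corollary 1).

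### D. Related Work

The closest results are [1, Theorem 1] and its form for identically distributed samples in [1, Sec. III-C], which requires $D\ge M+1$. The companion paper [2] develops the same count for general quantized estimation and shows that exceeding it also destroys identifiability. Both bounds ignore the ranks $\rho_j$, and neither comes with a matching converse for the present question. Blinding by Byzantine sensors [4] is measured by the fraction of sensors attacked, rather than by attack dimension.

The factor two for scalar $\theta$ is related to Whitney's immersion and embedding bounds [5]. Its closest relative in estimation is Sontag's theorem that $2r+1$ experiments suffice, and can be necessary, to distinguish the $r$ parameters of an analytic system [6]. Our lower bound uses the same classical method of counting equations against unknowns. The contributions here are formula (3) and the transparent attacks that attain it.

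We also borrow the replacement of randomized rules by deterministic ones [7], maximum-volume bases [8], Huber's contamination model [9], and standard monomials [10].

### E. Notation and Organization

The symbols $\nabla$ and $\partial$ denote gradients and Jacobians, and $|\cdot|$ is the Euclidean norm. The *dyadic partition of level $m$* consists of the dyadic intervals of length $2^{-m}$ in $[-2^m,2^m)$ and the two remaining half-lines. Its members are called *cells*.

Section II gives an example. Section III proves the lower bound, Section IV constructs the attacks, and Section V concludes.

## II. Illustrative Example of a Low-Dimensional Attack

Take a scalar $\theta$ and two one-bit threshold sensors. Then $M=2$, and the condition in [1] asks for $D\ge3$. Let $P_j(\theta)$ be the before-attack probability of exceeding threshold $j$.

With a small probability $\eta$, the attacker replaces a measurement by a value from one of two narrow intervals, one below both thresholds and one above. It chooses the upper interval with probability $(2+\cos\tau)/4$ at the first sensor and $(2+\sin\tau)/4$ at the second. The two after-attack exceedance probabilities have derivatives

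$$(1-\eta)\big(P_1'(\theta),P_2'(\theta)\big)\ \text{ in }\theta,\qquad \frac\eta4(-\sin\tau,\cos\tau)\ \text{ in }\tau .$$

The second vector turns through every direction, so (1) holds for some $\tau$. An unquantized receiver can discard the two narrow intervals and loses little information.

Thus one attack parameter blinds all thresholds between the two intervals. Section IV handles arbitrary regions, vector parameters and unequal ranks.

## III. A Lower Bound on the Attack Dimension

Let $\gamma$ be the standard Gaussian measure. Modulo null sets, the designs form a complete metric space under the distance $\sum_j\gamma(Q_j\ne Q_j')$. A property holds for a *generic* design if it holds on a countable intersection of dense open sets. By Baire's theorem, such designs are dense.

**Theorem 1.** Consider an attack of dimension $D$ that is $\epsilon$-transparent for some $\epsilon<1$.

- (a) If $D<D^*$, then for each $\theta_0\in\Theta$ a generic design is not blinded at $\theta_0$.
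- (b) If $D<D^*-\lceil d/2\rceil$, a generic design is not blinded at any $\theta\in\Theta$.
- (c) If $D<M$, then for each fixed $(\theta_0,\tau_0)$ a generic design has $\bar J(\theta_0,\tau_0)\ne0$.

*Proof.* Fix $1\le r\le d$ and put $r_j=\min(\rho_j,r)$. Call $V\in\mathbb R^{d\times r}$ *suitable at $\theta$* if $\operatorname{rank}(F_j(\theta)V)=r_j$ for all $j$. Almost every $V$ is suitable at a given $\theta$, and it remains so nearby.

For a triple $\omega=(\theta,\tau,A)$ with $A\in\mathbb R^{D\times r}$, define the row of $r$ integrable functions

$$u_j(\omega)=\partial_\theta g_j\,V-\partial_\tau g_j\,A .$$

If $u_j\xi=0$ almost everywhere, then (2) gives $F_jV\xi=0$. Hence, when $V$ is suitable, the entries of $u_j$ span a space of dimension at least $r_j$.

We temporarily allow randomized designs, and write $Q_{jk}(x)$ for the probability that input $x$ produces output $k$. Multiplying (1) by $V$ shows that $\bar J(\theta,\tau)=0$ implies, for some $A\in\mathbb R^{D\times r}$,

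$$\int Q_{jk}\,u_j(\omega)\,dx=0\qquad\text{for all }j\text{ and }1\le k\le M_j.\tag{4}$$

*Claim.* Let $\mathcal K$ be a compact set of triples on which $V$ is suitable. Suppose $\mathcal K$ lies in an affine space of dimension $n_0<S_r$. Then the deterministic designs for which (4) has no solution in $\mathcal K$ form a dense open set.

For openness, note that $u_j(\mathcal K)$ is compact in $(L^1)^r$. If designs converge weak-* in $L^\infty$, the integrals in (4) therefore converge uniformly on $\mathcal K$. So if the limit has no solution in $\mathcal K$, neither do the late terms of the sequence. Convergence in our metric implies weak-* convergence, which proves openness.

For density, let $U_j(\omega)$ be the matrix whose $i$-th row is the integral of $u_j(\omega)$ over cell $i$ of a dyadic partition. Its rank is nondecreasing in the level and eventually at least $r_j$, because an integrable function with zero integral on all dyadic intervals vanishes. A lower bound on rank is an open condition. By compactness, one level gives $\operatorname{rank}U_j\ge r_j$ throughout $\mathcal K$.

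Let $W$ be the randomized design that, on cell $i$ at sensor $j$, outputs $k\le M_j$ with probability $w_{jki}\in(0,1/R_j)$. Given a deterministic $Q$ and $0<\lambda<1$, put $Q'=(1-\lambda)Q+\lambda W$. For $Q'$, equation (4) reads

$$w_{jk}^TU_j(\omega)=-\frac{1-\lambda}{\lambda}\int Q_{jk}\,u_j(\omega)\,dx.\tag{5}$$

Choose an $r_j\times r_j$ minor of each $U_j$. Where these minors are nonzero, (5) determines $\sum_jM_jr_j=S_r$ coordinates of $w$ as $C^1$ functions of $\omega$ and the other coordinates.

There are finitely many choices of minors. The vectors $w$ for which (5) is solvable in $\mathcal K$ thus lie in finitely many $C^1$ images of open sets of dimension $n_0+\dim w-S_r<\dim w$. They form a null set. Fix $w$ outside it.

Now split each dyadic interval of length $2^{-m}$ into $R_j$ pieces whose lengths are the integrals of the $Q'_{jk}$ over that interval. This defines deterministic designs $Q^{(m)}$ that converge weak-* to $Q'$. For large $m$ they have no solution in $\mathcal K$. Moreover,

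$$\gamma(Q_j^{(m)}\ne Q_j)\ \longrightarrow\ 1-\sum_k\int Q_{jk}Q'_{jk}\,d\gamma\ \le\ \lambda .$$

Since $\lambda$ is arbitrary, the claim follows.

For (a), take an $r$ attaining the maximum in (3), so that $(r+1)D<S_r$. Fix $\theta=\theta_0$, and apply the claim to a countable family of balls exhausting the space of $(\tau,A)$.

For (b), the same $r$ satisfies $d+(r+1)D<S_r$. Cover $\Theta$ by finitely many compact sets, each with a suitable $V$, and let $\theta$ vary as well.

For (c), take $r=1$ and let only $A$ vary. Then $n_0=D<M=S_1$. ∎

The proof explains (3). Hiding $r$ generic directions of $\theta$ imposes at least $S_r$ equations. The available unknowns are the $D$ coordinates of $\tau$ and the $rD$ entries of $A$. We next show that these counts are the only obstruction at a given $\theta$.

## IV. Attacks That Meet the Lower Bound

### A. Building Blocks

Fix $0<\epsilon<1$ and put $\eta=\epsilon/2$. Each attack first records the cell in which a measurement falls. Let $q_{ji}(\theta)$, $1\le i\le n$, be the before-attack cell probabilities.

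**Lemma 1.** For every sufficiently fine dyadic partition, all $j$, all $\theta\in\Theta$, and every set $E$ of at most $2R_j$ cells,

$$(1-\eta)F_j\ \preceq\ \sum_{i\notin E}\frac{\nabla q_{ji}\nabla q_{ji}^T}{q_{ji}}\ \preceq\ F_j.\tag{6}$$

*Proof.* Let $\Delta$ be $F_j$ minus the sum. Since $\nabla q_{ji}/q_{ji}$ is the conditional mean of the score on cell $i$, we have $0\preceq\Delta\preceq F_j$.

For $E=\emptyset$, the trace of $\Delta$ is continuous in $\theta$ and decreases to zero with the level, by martingale convergence. Dini's theorem makes the convergence uniform.

Deleting a cell adds to the trace at most the integral of $|\nabla f_j|^2/f_j$ over that cell. These integrands form a compact subset of $L^1$, so this addition also tends to zero uniformly.

Finally, $\Delta$ vanishes on $\ker F_j$, and the least nonzero eigenvalue of $F_j$ is bounded below on $\Theta$. Hence $\Delta\preceq\eta F_j$ at all high levels. ∎

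Fix such a partition with $n>2\max_jR_j$. By (6), the vectors $\nabla q_{ji}$ span the range of $F_j$.

The attacker draws its output from one of finitely many pdfs with disjoint supports, called *slots*. Given a design, let $\ell_a$ be the pmf of the output of $Q_j$ under slot $a$. We suppress the index $j$ on quantities attached to slots.

**Lemma 2.** If sensor $j$ has at least $R_j$ slots, there are distinct slots $a_0,\dots,a_{M_j}$ such that every slot $a$ satisfies

$$\ell_a=\ell_{a_0}+\sum_{k=1}^{M_j}z_{ak}(\ell_{a_k}-\ell_{a_0}),\qquad|z_{ak}|\le1.\tag{7}$$

*Proof.* The affine hull of the $\ell_a$ has dimension $m\le M_j$. Choose $a_0,\dots,a_m$ spanning a simplex of largest $m$-dimensional volume. Replacing $\ell_{a_k}$ by $\ell_a$ multiplies the volume by $|z_{ak}|$, so $|z_{ak}|\le1$. If $m<M_j$, add other slots with zero coefficients. ∎

A *mode* specifies three things at each sensor:

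- distinct *pivot* slots $a_0,\dots,a_{M_j}$;
- an injection $\pi$ from cells to slots;
- *steering functions* $t_{jk}(i,\tau)$, $1\le k\le M_j$, that are $C^2$ in $\tau$.

Suppose a measurement lies in cell $i$. With probability $1-\eta$, the mode outputs a draw from slot $\pi(i)$. Otherwise it draws from pivot $a_k$ with probability $1/R_j+\kappa t_{jk}(i,\tau)$ for $k\ge1$, and from $a_0$ with the remaining probability.

Each construction will use a finite list of steering functions, and tuned values $\tau^*$ in a box $[-B,B]^D$. We multiply the steering functions by a smooth compactly supported cutoff equal to one on $[-B-1,B+1]^D$. We then fix $\kappa>0$ with $\kappa|t_{jk}|\le1/(2R_j^2)$. Every pivot has conditional probability at least $1/(2R_j)$.

If the pivots satisfy (7), the mode produces

$$p_j=\text{const}+\eta\kappa\sum_{k=1}^{M_j}\big(Z_{jk}(\theta)+T_{jk}(\theta,\tau)\big)(\ell_{a_k}-\ell_{a_0}),\tag{8}$$

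where

$$Z_{jk}=\frac{1-\eta}{\eta\kappa}\sum_iz_{\pi(i)k}\,q_{ji}(\theta),\qquad T_{jk}=\sum_it_{jk}(i,\tau)\,q_{ji}(\theta).$$

Call the $M$ pairs $(j,k)$ *rows*, and stack these functions into vectors $Z,T\in\mathbb R^M$. By (8), condition (1) follows from

$$\partial_\theta Z+\partial_\theta T=\partial_\tau T\,A.\tag{9}$$

Each $\nabla Z_{jk}$ lies in the range of $F_j$. The first two derivatives of $Z$ are bounded on $\Theta$, uniformly over designs.

Finitely many modes $s=1,2,\dots$ can be joined without adding a dimension. Put $L=2B+4$. Take a smooth partition of unity $\{\chi_s\}$ on $\mathbb R$ such that $\chi_s=1$ on $[sL-B-1,sL+B+1]$ and only consecutive supports meet. For each measurement, choose mode $s$ with probability $\chi_s(\tau_1)$, and run it with $\tau_1$ replaced by $\tau_1-sL$.

The result is a single $C^2$ attack. It blinds a design at $\theta$ whenever one of its modes satisfies (7) and (9) at some $\tau^*\in[-B,B]^D$.

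### B. Recoding Attacks

**Theorem 2.** Let $0<\epsilon<1$.

- (a) For each $\theta_0\in\Theta$, there is an $\epsilon$-transparent attack of dimension $D^*$ that blinds every design at $\theta_0$.
- (b) There is an $\epsilon$-transparent attack of dimension $D^*+d$ that blinds every design at every $\theta\in\Theta$.

*Proof.* **Step 1: allocating coordinates.** Give row $(j,k)$ the rank $\rho_j$. Choose $M-D^*$ rows of smallest rank and call them *silenced*. Call the other $D^*$ rows *free*.

If there are silenced rows, let $r$ be their largest rank. Every free row has rank at least $r$, so (3) gives

$$\sum_{(j,k)\text{ silenced}}\rho_j=S_r-rD^*\le D^*.$$

We can therefore assign to the silenced rows disjoint subvectors $\nu_{jk}\in\mathbb R^{\rho_j}$ of $(\tau_1,\dots,\tau_{D^*})$.

**Step 2: steering functions.** Choose $\rho_j$ cells at sensor $j$. Let $e_j(i)\in\{0,1\}^{\rho_j}$ be their indicator vector, $y_j(\theta)$ their probability vector, and $G_j=\partial_\theta y_j$. By (6) and compactness, there is $c_0>0$ such that at every $\theta\in\Theta$ some choice gives $G_jG_j^T\succeq c_0^2I$. For that choice, $G_j^T$ and $F_j$ have the same range.

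For the $m$-th free row, use the steering function $\tau_m$. For a silenced row, use

$$t_{jk}(i,\tau)=\nu_{jk}^T\big(e_j(i)-y_j(\vartheta)\big),\quad\text{so that}\quad T_{jk}=\nu_{jk}^T\big(y_j(\theta)-y_j(\vartheta)\big).\tag{10}$$

In (a), $\vartheta$ is the constant $\theta_0$. In (b), it consists of the $d$ additional coordinates of $\tau$, and we extend $y_j$ from $\Theta$ to a $C^2$ function on $\mathbb R^d$.

The possible choices of cells give a finite list. Take $B=1$ and fix $\kappa$. Then choose $\delta>0$ so that

$$\delta\sum_i|\nabla q_{ji}(\theta)|\le\eta\kappa c_0\qquad\text{for all }j\text{ and }\theta\in\Theta.\tag{11}$$

**Step 3: modes.** Let the slots be uniform pdfs on disjoint intervals. At sensor $j$, take at least

$$\max\big\{R_j+n\lceil2/\delta\rceil^{M_j},\ 3(n+R_j)\big\}$$

of them. List all modes whose steering functions come from Step 2 and whose pivots lie outside the image of $\pi$.

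Each mode uses $n+R_j$ slots at sensor $j$. Between every two neighbors in the list, insert another such mode whose slots avoid both. Consecutive modes now use disjoint slots. Join them as in Section IV-A.

**Step 4: blinding.** Fix a design and $\theta$, with $\theta=\theta_0$ in (a). Choose the pivots by Lemma 2 and the cells as in Step 2.

Divide $[-1,1]^{M_j}$ into $\lceil2/\delta\rceil^{M_j}$ cubes of side at most $\delta$. By the pigeonhole principle, $n$ non-pivot slots have their vectors $(z_{ak})_k$ in the same cube. Let $\pi$ map the cells to these slots. Since $\sum_i\nabla q_{ji}=0$, (11) yields

$$|\nabla Z_{jk}|\le\frac1{\eta\kappa}\sum_i|z_{\pi(i)k}-z_{\pi(1)k}|\,|\nabla q_{ji}|\le c_0 .$$

For each silenced row we can therefore solve $G_j^T\nu_{jk}=-\nabla Z_{jk}$ with $|\nu_{jk}|\le1$. Use these values in $\tau^*$, take $\vartheta=\theta$, and set the remaining coordinates to zero.

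For $m\le D^*$, let row $m$ of $A$ be the transposed gradient of $Z$ in the $m$-th free row. In (b), let the last $d$ rows of $A$ be zero. Then (9) holds in every free row.

In a silenced row, the left side of (9) is $(\nabla Z_{jk}+G_j^T\nu_{jk})^T=0$. The right side is also zero. Indeed, the derivative of (10) in $\nu_{jk}$ vanishes at $\vartheta=\theta$, and $A$ has no component along $\vartheta$.

**Step 5: transparency.** Fix any $(\theta,\tau)$ and a mode $s$ with $\chi_s(\tau_1)>0$. Near $\tau$, slot $\pi(i)$ of this mode has total probability $(1-\eta)\chi_sq_{ji}$. Keeping only such slots bounds the integral in (2) below by

$$(1-\eta)\sum_{s:\chi_s>0}\chi_s\sum_i\frac{\big(v^T\nabla q_{ji}-w_1q_{ji}\chi_s'/\chi_s\big)^2}{q_{ji}} .$$

The cross terms sum to zero because $\sum_i\nabla q_{ji}=0$. By (6), the expression is at least $(1-\eta)^2v^TF_jv\ge(1-\epsilon)v^TF_jv$. ∎

Theorems 1(a) and 2(a) show that $D^*$ is the exact minimum at a prescribed $\theta$, for every $\epsilon\in(0,1)$. The saving comes from using coordinates of $\tau$ twice. Their values cancel the sensitivity of the silenced rows, while the FC's uncertainty about them masks the free rows.

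### C. Overwriting Attacks

The preceding attack relocates all the measurements. In two important cases a much milder attack is optimal or asymptotically optimal.

**Definition 3.** An *overwriting attack* redraws each measurement within its own cell with probability $1-\eta$. Otherwise it replaces the measurement by a draw that is independent of the data.

**Theorem 3.** Let $0<\epsilon<1$ and take any sufficiently fine dyadic partition. In each case below, there is an $\epsilon$-transparent overwriting attack of the stated dimension that blinds every design at every $\theta\in\Theta$.

- (a) For arbitrary ranks, $D=\lceil dM/(d+1)\rceil$. This equals $D^*$ if all $\rho_j=d$.
- (b) Suppose the range of each $F_j(\theta)$ is spanned by a vector $h_j\ne0$ that does not depend on $\theta$. Then, for any integer $b\ge0$, one can take
$$D\le\frac{b+d}{2(b+1)}\left[M+\binom{b+d-1}{d-1}\right].\tag{12}$$
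The choice $b+1=\lceil M^{1/d}\rceil$ gives $D\le M/2+O_d(M^{1-1/d})$, while $D^*=\lceil M/2\rceil$.

*Proof.* Use one slot supported on each cell, let $\pi$ be the identity, and use steering functions that do not depend on $i$. Thus $T=T(\tau)$. Include a mode for every choice of pivots and every $T$ in a finite list specified below.

Near any $\tau$, at most $2R_j$ cells of sensor $j$ serve as pivots. Every other cell has probability $(1-\eta)q_{ji}(\theta)$, independently of $\tau$. Lemma 1 therefore gives (2).

Given a design, choose the pivots by Lemma 2. It remains to solve $\partial_\theta Z=\partial_\tau T(\tau^*)A$ with $T$ from a finite list and $\tau^*$ bounded.

(a) Split the rows into $\lfloor M/(d+1)\rfloor$ blocks of size $d+1$ and some leftover rows. For each leftover row, let its entry of $T$ be a coordinate of $\tau$ used nowhere else, and let the corresponding row of $A$ be its row of $\partial_\theta Z$.

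The $d+1$ gradients in a block are linearly dependent. Order them so that the last has a coefficient of largest modulus in a dependence. Then

$$\nabla Z_{d+1}=\sum_{m=1}^d\beta_m\nabla Z_m,\qquad|\beta_m|\le1 .$$

Give the block $d$ coordinates of its own, and set

$$T=\Big(\tau_1,\dots,\tau_d,\ \tfrac12\sum_{m=1}^d\tau_m^2\Big).$$

Taking $\tau_m^*=\beta_m$ and rows $\nabla Z_m^T$ for $A$ solves the equations of the block. The possible orderings form a finite list. The total dimension is $M-\lfloor M/(d+1)\rfloor=\lceil dM/(d+1)\rceil$.

(b) Index the rows by $m$, and write $\nabla Z_m=\mu_mh_m$, where $h_m$ is the vector of the corresponding sensor. Let $\mathrm{ev}_m$ be evaluation at $h_m$ on the homogeneous polynomials (forms) of degree $b$ in $d$ variables. This functional is nonzero.

Scan the rows in order of decreasing $|\mu_m|$, keeping a row when its functional is independent of those already kept. Call the resulting set $I_1$. Repeat on the remaining rows to obtain $I_2,I_3,\dots$. Their sizes are nonincreasing, so

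$$\sum_s|I_{2s-1}|\le\frac{M+|I_1|}{2},\qquad|I_1|\le\binom{b+d-1}{d-1}.\tag{13}$$

We treat each pair $(I,I')=(I_{2s-1},I_{2s})$ with its own coordinates, allowing the last $I'$ to be empty. For $l\in I'$, write $\mathrm{ev}_l=\sum_{m\in I}c_{lm}\mathrm{ev}_m$. Some $c_{lm}$ is nonzero, and $c_{lm}\ne0$ implies $|\mu_m|\ge|\mu_l|$. Let $c>0$ be a lower bound for the nonzero $|c_{lm}|$ over the finitely many possible pairs.

There are integers $\lambda_m\in\{1,\dots,M\}$ such that

$$\Big|\sum_{m\in I}c_{lm}\lambda_m\mu_m\Big|\ge\frac c2|\mu_l|\qquad\text{for all }l\in I'.\tag{14}$$

To see this, choose them independently and uniformly. If $\mu_l\neq0$, pick $m$ with $c_{lm}\ne0$ and condition on the other integers. At most one value of $\lambda_m$ violates (14) for this $l$. The total failure probability is thus at most $|I'|/M<1$.

Let $u$ be a form of degree $b$ with $u(h_m)=\lambda_m\mu_m$ for $m\in I$. By (14), $|u(h_l)|\ge c|\mu_l|/2$ for $l\in I'$.

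Let this pair's part of $\tau$ range over the space $\mathcal V$ of restrictions of forms of degree $b+1$ to the points of $I\cup I'$. Define

$$T_m=\tau(h_m)/\lambda_m\quad(m\in I),\qquad T_l=\tfrac12\tau(h_l)^2\quad(l\in I').$$

Only finitely many such maps occur. Forms of degree $b$ take arbitrary values on $I'$. So do forms of degree $b+1$, as we see on multiplying by a linear form that vanishes at no $h_l$. Choose $\tau^*$ with $\tau^*(h_l)=\mu_l/u(h_l)$, interpreted as zero if $\mu_l=0$. These values have modulus at most $2/c$, so $\tau^*$ can be chosen in a fixed box.

Let the columns of $A$ be the $d$ components of $h\mapsto u(h)h$, each of which lies in $\mathcal V$. Row $m\in I$ of $\partial_\tau T\,A$ is $u(h_m)h_m^T/\lambda_m=\mu_mh_m^T$. Row $l\in I'$ is $\tau^*(h_l)u(h_l)h_l^T=\mu_lh_l^T$. This proves (9).

It remains to bound $\dim\mathcal V$. Consider the ideal generated by all forms that vanish at the points of $I\cup I'$, and fix a monomial order. The monomials that are not leading monomials of this ideal are closed under division, and they form a basis of the quotient in each degree [10]. Let $\mathcal S_b$ be the set of exponent vectors of those of degree $b$. Then $|\mathcal S_b|=|I|$ and $|\mathcal S_{b+1}|=\dim\mathcal V$. Dividing by one variable at a time gives

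$$(b+1)|\mathcal S_{b+1}|=\sum_{\alpha\in\mathcal S_{b+1}}\sum_{i=1}^d\alpha_i\le\sum_{\beta\in\mathcal S_b}\sum_{i=1}^d(\beta_i+1)=(b+d)|\mathcal S_b| .$$

Summing over the pairs and using (13) gives (12). Modes that need fewer coordinates ignore the others. ∎

Case (b) includes the linear power flow model discussed in [1]. For a fixed state dimension and many sensors, hiding the entire state takes, to first order, no more attack parameters than hiding a scalar.

### D. Consequences for a Finite Number of Samples

The loss also applies to biased estimators and to designs that depend on $K$.

**Corollary 1.** For each attack constructed in Theorems 2 and 3, there are constants $c,C>0$, independent of the design and of $K$, with the following properties. Fix a design and a value $\theta_0$ covered by the theorem.

- (a) There is an affine map $\tau(\theta)$ such that the laws of all the group's quantized data at $(\theta,\tau(\theta))$ and $(\theta_0,\tau(\theta_0))$ differ in total variation by at most $C\sqrt K|\theta-\theta_0|^2$, for $\theta\in\Theta$ with $|\theta-\theta_0|\le c$.
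- (b) Every estimator based on these data alone satisfies $\sup_{\theta,\tau}\mathbb E|\hat\theta-\theta|^2\ge cK^{-1/2}$.

*Proof.* In the coordinates of the selected mode, put $\tau(\theta)=\tau^*-A(\theta-\theta_0)$. In all three constructions $A$ is bounded uniformly over designs. So $\tau(\theta)$ stays in $[-B-1,B+1]^D$ when $c$ is small.

By (9) and Taylor's theorem, $Z+T$ changes by $O(|\theta-\theta_0|^2)$ along this path. By (8), the change in $p_j$ is a combination of the pivot pmfs with coefficients of that order. On the other hand,

$$p_j\ge\frac{\eta}{2R_j}\sum_{k=0}^{M_j}\ell_{a_k}$$

entrywise. Each positive entry of $p_j$ therefore changes by a relative amount $O(|\theta-\theta_0|^2)$, and the zero entries stay zero. The Kullback-Leibler divergence of the whole sample is $O(K|\theta-\theta_0|^4)$, and Pinsker's inequality gives (a).

For (b), take $|\theta-\theta_0|$ to be a small multiple of $K^{-1/4}$, so that the total variation is at most $1/2$. Every test between the two laws then errs with probability at least $1/4$ under one of them. Applying this to the test that picks the value nearer to $\hat\theta$ gives a mean squared error of at least $|\theta-\theta_0|^2/16$. ∎

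Unattacked sensors typically locate $\theta$ to within order $K^{-1/2}$. At that scale the distance in (a) tends to zero, so the attacked data could be replaced by simulated data that do not depend on $\theta$.

### E. Discussion

The table compares the dimensions for three networks. The first uses the Gaussian sensor of [1, Sec. V-B].

| Attacked group | Condition in [1] | Minimum at a given $\theta$ | Minimum for all $\theta$ |
|---|---|---|---|
| One 4-bit sensor, $\rho=d=2$ | 16 | 10 | 10 |
| 100 one-bit sensors of rank 1, $d=2$ | 101 | 50 | 50 to 52 |
| 4, 16 and 4 one-bit sensors of ranks 1, 2 and 3, $d=3$ | 25 | 15 | 15 to 18 |

In Theorems 2(a) and 3(a), $\partial_\tau T$ has full column rank. Whenever the pivot pmfs are affinely independent at each sensor, the FIM for $\tau$ is nonsingular at the tuned value. These attacks are then estimable in the sense of [1], so they work by a different mechanism from the one in [1, Theorem 1].

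The results have three limits.

First, the savings require a value of $\tau$ matched to the design and to $\theta$. By Theorem 1(c), if $\tau$ is fixed in advance, the dimension $M+1$ of [1] can be lowered by at most one against generic designs.

Second, Theorem 1 shows that $\bar J$ is nonzero but does not bound its size, and it needs general quantization regions. If every region must be an interval, one of any $R_j$ separated blocks of slots lies within a single region. A transparent recoding attack with a scalar parameter can then select that block at each sensor.

Third, when some $\rho_j<d$, we have not determined in general the exact dimension needed to cover all $\theta$ at once. It lies between $D^*$ and $\min\{D^*+d,\lceil dM/(d+1)\rceil\}$.

## V. Conclusion

We studied spoofing attacks that preserve nearly all the unquantized Fisher information and whose parameter is tuned after the quantizers are fixed. Under Assumption 1, the least dimension that blinds every design at a prescribed parameter value is $D^*$ in (3). It depends only on the alphabet sizes and the ranks of the sensors' FIMs, and it can be about half the dimension required in [1]. At most $d$ further dimensions cover the whole parameter set. Below $D^*$, a generic design retains some information at the prescribed value for every value of the attack parameter.
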